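\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cN}{\mathcal N}
\newcommand{\cR}{\mathcal R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cB}{\mathcal B}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\head}[1]{\par\medskip\noindent\textbf{#1}\ }
\newcommand{\done}{\hfill$\square$\par\medskip}

\title{Efficient Estimation for the Joint Model of Survival and Longitudinal Data with an Unspecified Random Effects Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A joint model links the risk of an event to a latent trajectory that is measured with error at a few visits. Efficiency theory for this model has relied on normal random effects that are independent of the covariates, the visit times and the censoring time. In this paper we drop both the normality and the independence. We construct a one-step estimator of the regression parameters and the error variance, show that it is asymptotically normal, and give an explicit consistent variance estimator. Whenever the association parameter is nonzero, the estimator attains the local asymptotic minimax bound. Its influence function is then also the efficient influence function, except possibly at countably many values of the error variance. No working model for the random effects and no smoothness of the baseline hazard are needed, and invertibility of the information matrix is proved from conditions on the design. As applications, we show that the conditional score method is strictly inefficient and that a mean random slope has no regular estimator.
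\end{abstract}

\section{Introduction}

Many follow-up studies measure a marker repeatedly until a subject dies or is censored. The joint model of Faucett and Thomas (1996) and Wulfsohn and Tsiatis (1997) describes the marker by a linear mixed model and enters its error-free value into a Cox model. The likelihood is an integral over the random effects, and their distribution is usually taken to be normal and unrelated to the design of the study. With few visits per subject, these assumptions are hard to check.

For normal random effects, Zeng and Cai (2005) proved that the maximum likelihood estimator is consistent, asymptotically normal and efficient. Dupuy, Grama and Mesbah (2006) treated a related parametric covariate model, and Su and Wang (2012) treated left truncation. Mohammad, Hirose, Surya and Yao (2021, Theorem 4) state asymptotic linearity and efficiency of the profile likelihood estimator, with an explicit variance, assuming normal random effects and an invertible information matrix. Song, Davidian and Tsiatis (2002) allowed a smooth nonnormal density. Hsieh, Tseng and Wang (2006) and Rizopoulos, Verbeke and Molenberghs (2008) explained why normality matters little when the longitudinal data are rich. The closest work to ours is that of Tsiatis and Davidian (2001), whose conditional score needs no assumption on the random effects distribution. Wang (2006) gave a corrected score for the same model, and Song (2017) gave a more precise one that allows informative visit times. These estimators are not known to attain an efficiency bound. For time-independent covariates, Tsiatis and Ma (2004) and Xu, Li and Song (2016) obtained locally efficient estimators, which are optimal when a working model for the latent distribution is correct. To our knowledge, no efficient estimator has been available for the joint model with an unspecified random effects distribution.

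In this paper we give such an estimator. We write down a countable family of bounded unbiased estimating equations that involve neither the baseline hazard nor the random effects distribution. We combine them by the generalized method of moments with a ridge, as in Carrasco and Florens (2000). It is well understood that a growing set of moments is efficient if it spans the efficient score (Chamberlain, 1987; Newey, 2004). The work lies in proving a spanning property when the trajectory changes in time and the event stops the measurements. We turn unbiasedness into a boundary value problem for entire functions of the random effects, and show that its solution grows essentially no faster than the measurements already taken permit (Lemma 3). The main conclusions are Theorems 3 and 4.

Section 2 describes the model. Section 3 gives the estimator, the score functions and the limit theorems. Section 4 applies the theory to the conditional score and to the mean slope, and Section 5 is a short discussion. The longer proofs are in the Supplementary Materials at the end.

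\section{Joint Model of Survival and Longitudinal Data}

The $n$ subjects are independent and identically distributed, and we omit the subject index when possible. A subject has a vector $X_0$ of baseline covariates, visit times $0\le t_1\le\dots\le t_K\le\tau$, a censoring time $C\in(0,\tau]$ and random effects $b\in\R^r$. Put $\Xi=(X_0,t_1,\dots,t_K,C)$. \emph{The joint law $Q$ of $(\Xi,b)$ is unknown.} The covariates $x(t)$ and $z(t)$ are known Borel functions of $(t,X_0)$, and $w$ is a known Borel function of $X_0$. The measurements follow
\[
y_j=m(t_j)+\varepsilon_j,\qquad m(t)=x(t)'\beta+z(t)'b .
\]
Given $(\Xi,b)$, the survival time $T^*$ has hazard
\begin{equation}
\lambda(t)e^{\eta(t)},\qquad \eta(t)=\gamma'w+\alpha m(t).
\end{equation}
The errors $\varepsilon_j$ are independent $N(0,\sigma^2)$ variables, independent of $(\Xi,b,T^*)$.

Let $T=T^*\wedge C$ and $\delta=1\{T^*\le C\}$. Only visits before $T$ take place, so their number varies between subjects. The part of the design known at time $t$ is $V(t)=(t,X_0,t_1\wedge t,\dots,t_K\wedge t)$, and we observe
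\[
O=\big(\delta,\,V(T),\,(y_j)_{t_j<T}\big).
\]
The parameter of interest is $\theta=(\alpha,\beta',\gamma',\sigma^2)'$, and the full parameter is $\vartheta=(\theta,\lambda,Q)$. Since $Q$ is unrestricted, fixed effects of the form $z(t)'c(X_0)$ are counted as part of $b$. The vectors $\beta$ and $\gamma$ may be absent.

Let $Z(t)$, $X(t)$ and $R(t)$ have $j$th rows $z(t_j)'$, $x(t_j)'$ and $y_j-x(t_j)'\beta$ if $t_j<t$, and zero rows otherwise. Let $\rho$ be the first visit time at which $\{z(t_j):t_j\le\rho\}$ spans $\R^r$, with $\rho=\infty$ if there is none. For $t>\rho$ put
\[
\hat b(t)=\{Z(t)'Z(t)\}^{-1}Z(t)'R(t),\qquad \Sigma(t)=\sigma^2\{Z(t)'Z(t)\}^{-1}.
\]
Let $\Pi$ be the orthogonal projection onto the column space of $Z(T)$, and put
\[
\Pi^\perp=\operatorname{diag}(1\{t_j<T\})-\Pi,\qquad \hat\varepsilon=\Pi^\perp R(T),\qquad W=(\delta,V(T),\Pi R(T)).
\]
Write $\cG=\sigma(\Xi,b,T,\delta)$. At the true parameter,
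\begin{equation}\label{gauss}
\hat b(t)\mid\cG\sim N(b,\Sigma(t)),\qquad \hat\varepsilon\mid(\cG,W)\sim N(0,\sigma^2\Pi^\perp).
\end{equation}

The following conditions are in force throughout. The constant $M$ and the set $\Theta$ are fixed. The other bounds may depend on $\vartheta$.

\head{A1:} $|w|,|x(t)|,|z(t)|\le M$ and $|z(t)-z(s)|\le M|t-s|$. The first coordinate of $z(t)$ is $1$. For $v\ne0$, the function $z(t)'v$ has finitely many zeros in $[0,\tau]$. For $t>\rho$, $\|\{Z(t)'Z(t)\}^{-1}\|\le M$.

\head{A2:} $\theta$ is interior to a compact convex set $\Theta$ on which $\sigma^2>0$. The function $\lambda$ is Borel and bounded away from $0$ and $\infty$.

\head{A3:} $E(|b|^2\mid\Xi)$ is bounded. Almost surely, the support of the law of $b$ given $\Xi$ has nonempty interior.

\medskip
A1 covers polynomial trajectories when distinct visit times are separated by a fixed gap. A3 covers normal random effects, and also skewed, multimodal and heavy-tailed ones that depend on the covariates, the visits and the censoring.

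\section{Estimation}

Write $N(t)=\delta1\{T\le t\}$, $Y(t)=1\{T\ge t\}$ and $d\tilde N=dN-Ye^{\eta}\lambda\,dt$. Given $(\Xi,b,\varepsilon_1,\dots,\varepsilon_K)$, the process $\tilde N$ is a martingale.

\subsection{Estimating Equations}

For a Borel function $h(V,u)$, $u\in\R^r$, define two processes that vanish for $t\le\rho$. For $t>\rho$ they are
\begin{align*}
h(t)&=h(V(t),\hat b(t)),\\
Bh(t)&=\exp\big\{\gamma'w+\alpha x'\beta+\alpha z'\hat b-\tfrac12\alpha^2z'\Sigma z\big\}\,h(V(t),\hat b-\alpha\Sigma z),
\end{align*}
where $x,z,\hat b,\Sigma$ are evaluated at $t$. Exponential tilting shifts the mean of a normal law, so \eqref{gauss} gives
\begin{equation}\label{tilt}
E\{Bh(t)\mid\cG\}=e^{\eta(t)}E\{h(t)\mid\cG\}.
\end{equation}
This is the identity behind corrected and conditional scores (Nakamura, 1992; Tsiatis and Davidian, 2001), which use $h$ affine in $u$. Put
\[
U(h)=\delta h(T)-\int_0^TBh(t)\lambda(t)\,dt,\qquad L_h(t)=E\{Y(t)Bh(t)\}=E\{Y(t)e^{\eta(t)}h(t)\}.
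\]
For bounded functions $a$ we have
\begin{equation}\label{comp}
E\{\delta a(T)h(T)\}=\int_0^\tau a(t)L_h(t)\lambda(t)\,dt .
\end{equation}

\subsection*{Eliminating the Baseline Hazard}

Let $h_\circ(V,u)=e^{-|u|^2}$. Let $\mathcal D$ consist of the functions $h_\circ\cos\{a'(V,u)\}$ and $h_\circ\sin\{a'(V,u)\}$ with rational frequency vector $a$. For $h\in\mathcal D$ and two subjects, define the \emph{survival kernel}
\begin{equation}\label{k1}
\delta_1Y_2(T_1)\big\{h^{(1)}(T_1)\,Bh_\circ^{(2)}(T_1)-h_\circ^{(1)}(T_1)\,Bh^{(2)}(T_1)\big\},
\end{equation}
where superscripts indicate the subject. By \eqref{comp}, its mean at the true $\theta$ is $\int(L_hL_{h_\circ}-L_{h_\circ}L_h)\lambda\,dt=0$.

The \emph{residual kernels} involve only the first subject. They are the real and imaginary parts of
\begin{equation}\label{k2}
e^{ia_1'W}\big\{e^{ia_2'\hat\varepsilon}-e^{-\sigma^2a_2'\Pi^\perp a_2/2}\big\},\qquad a=(a_1,a_2)\text{ rational}.
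\end{equation}
They have mean zero by \eqref{gauss}.

List all the kernels in one sequence. Multiply the $k$th by $2^{-k}(1+|a|)^{-4}$, where $a$ is its frequency vector, and call the resulting sequence $H_\theta(O_1,O_2)$. With $u=\hat b-\alpha\Sigma z$, the process $Bh$ is a bounded smooth factor times $e^{\alpha z'u-|u|^2}$ times a sine or cosine. The $\theta$-derivatives of $u$, $W$ and $\hat\varepsilon$ are bounded. Hence the $k$th coordinate satisfies
\begin{equation}\label{bdd}
|\partial_\theta^{\,j}H_{\theta,k}|\le c\,2^{-k},\qquad j=0,1,2,\quad\theta\in\Theta,
\end{equation}
with one constant $c$ for the whole model.

Choose integers $k_n\uparrow\infty$ at any rate, and numbers $\kappa_n\downarrow0$ with $n\kappa_n^4\to\infty$. Let $H^n_\theta$ consist of the first $k_n$ coordinates of $H_\theta$, and put
\[
\Psi_n(\theta)=\frac1{n(n-1)}\sum_{i\ne j}H_\theta^n(O_i,O_j).
\]

\subsection*{\underline{The initial step}}
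Let $\tilde\theta_n$ be a measurable minimizer of $|\Psi_n(\theta)|$ over $\Theta$.

\subsection*{\underline{The updating step}}
At $\theta=\tilde\theta_n$, compute $\hat\Gamma=\partial\Psi_n/\partial\theta'$ and
\[
\hat\psi_i=\frac1{n-1}\sum_{j\ne i}\{H_\theta^n(O_i,O_j)+H_\theta^n(O_j,O_i)\},\qquad \hat\Omega=\frac1n\sum_{i=1}^n\hat\psi_i\hat\psi_i'.
\]
The estimator and its estimated information are given by
\begin{equation}\label{est}
\hat A=(\hat\Omega+\kappa_n\mathrm{Id})^{-1}\hat\Gamma,\qquad \hat I_n=\hat A'\hat\Gamma,\qquad
\hat\theta_n=\tilde\theta_n-\hat I_n^{-1}\hat A'\Psi_n(\tilde\theta_n).
\end{equation}
If $\hat I_n$ is singular, set $\hat\theta_n=\tilde\theta_n$.

\subsection{Score Functions}

Consider the paths $s\mapsto(\theta+s\dot\theta,\,(1+sa)\lambda,\,(1+sq)Q)$, where $a(t)$ and $q(\Xi,b)$ are bounded and $Eq=0$. They stay in the model for small $s$, and regularity of an estimator refers to these paths. For the complete data $(O,\Xi,b)$, the score is $\dot\theta'\ell+\int a\,d\tilde N+q$, where
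\begin{equation}\label{score}
\ell=\int_0^\tau\begin{pmatrix}m(t)\\ \alpha x(t)\\ w\\0\end{pmatrix}d\tilde N(t)
+\sum_{t_j<T}\begin{pmatrix}0\\ x(t_j)\varepsilon_j/\sigma^2\\0\\(\varepsilon_j^2-\sigma^2)/(2\sigma^4)\end{pmatrix}.
\end{equation}
Along a path, the root density is continuously differentiable. The Fisher information given $(\Xi,b)$ is continuous in $s$ and at most $c(1+|b|^2)$, so the total information is finite and continuous. The path is therefore differentiable in quadratic mean, and the score of $O$ is the conditional expectation of the complete data score (van der Vaart, 1998, Lemmas 7.6 and 25.34).

The centered functions of $O$ that are orthogonal to all nuisance scores form the space
\[
\cN=\Big\{f(O)\in L^2:\ E(f\mid\Xi,b)=0,\ \ E\Big(f\int a\,d\tilde N\Big)=0\text{ for all bounded }a\Big\}.
\]
The efficient score $\ell^*$ is the projection of $\ell$ onto $\cN$, and $I^*=E\ell^*\ell^{*\prime}$ is the efficient information.

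At the true $\theta$, and with $O'$ an independent copy of $O$, put
\[
\psi(O)=E\{H_\theta(O,O')+H_\theta(O',O)\mid O\},\qquad \Gamma=E\,\partial H_\theta(O,O')/\partial\theta'.
\]
Up to the weights, the coordinates of $\psi$ are the residual kernels and, by \eqref{comp}, the functions
\begin{equation}\label{proj}
U(L_{h_\circ}h-L_hh_\circ),\qquad h\in\mathcal D.
\end{equation}
Let $\cS$ be their closed linear span in $L^2$. Let $\tilde\ell$ be the projection of $\ell$ onto $\cS$, and put $I=E\tilde\ell\tilde\ell'$. We write $I(\sigma^2)$ and $I^*(\sigma^2)$ when all other parameters are held fixed. Matrix inequalities are in the positive semidefinite order.

The central fact is the following spanning property.

\head{Proposition 1:} Let $\alpha\ne0$ and $\Delta>0$. Form $O^+$ from $O$ by adding independent $N(0,\Delta)$ noise to each measurement. If $f(O^+)$ belongs to the space $\cN$ of the model with error variance $\sigma^2+\Delta$, then $E\{f(O^+)\mid O\}\in\cS$.

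\medskip
Proposition 1 is proved in Section S.3.

\head{Theorem 1:} Under A1--A3 the following hold.
\begin{enumerate}
\item $\cS\subset\cN$ and $\Gamma=-E\psi\tilde\ell'$.
\item If $\alpha\ne0$, then $I^*(\sigma^2+\Delta)\le I(\sigma^2)\le I^*(\sigma^2)$ for every $\Delta>0$.
\item For each $(\alpha,\beta,\gamma,\lambda,Q)$ with $\alpha\neq0$, we have $\tilde\ell=\ell^*$ for all but countably many $\sigma^2$.
\end{enumerate}

\head{Proof:} The identity $EH_\theta=0$ holds along every path. By \eqref{bdd} we may differentiate it, and we obtain
\[
\Gamma\dot\theta+E\Big\{\psi\Big(\dot\theta'\ell+\int a\,d\tilde N+q\Big)\Big\}=0 .
\]
This proves part 1, and hence $I\le I^*$.

Fix a vector $v$, and let $f(O^+)$ be $v'$ times the efficient score at variance $\sigma^2+\Delta$. Adding noise maps the path through $\vartheta$ in direction $(v,0,0)$ to the path in the same direction at variance $\sigma^2+\Delta$. The score of the latter is therefore $E(v'\ell\mid O^+)$. By Proposition 1, $\bar f=E(f\mid O)$ lies in $\cS$, and so
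\[
\|f\|_2^2=E(f\,v'\ell)=E(\bar f\,v'\ell)=E(\bar f\,v'\tilde\ell)\le\|f\|_2\,(v'Iv)^{1/2}.
\]
Since $\|f\|_2^2=v'I^*(\sigma^2+\Delta)v$, part 2 follows.

By part 2, $I^*$ is monotone in $\sigma^2$, so it has at most countably many discontinuities. At every other point $I=I^*$. As $\tilde\ell$ is a projection of $\ell^*$, the two then coincide. \done

\subsection{Asymptotic Normality and Efficiency}

\underline{Assumption:} One more condition on the design is needed for identification.

\head{A4:} $P(\Pi^\perp\ne0)>0$, and $E\{X(T)'\Pi^\perp X(T)\}$ is nonsingular. For $t$ in a set of positive Lebesgue measure, $P(\rho<t\le C)>0$ and $\operatorname{cov}(w\mid\rho<t\le C)$ is nonsingular.

\medskip
From now on the model consists of all $\vartheta$ that satisfy A1--A4. We fix a point $\vartheta_0$ of the model and evaluate $\Gamma$, $\tilde\ell$ and $I$ there.

\head{Theorem 2:} The function $\Psi(\theta)=E_{\vartheta_0}H_\theta$ vanishes on $\Theta$ only at $\theta_0$. The map $\Gamma$ is injective, $I$ is positive definite, and $\tilde\theta_n-\theta_0=O_p(n^{-1/2})$.

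\head{Theorem 3:} The estimator \eqref{est} is regular and satisfies
\[
\sqrt n(\hat\theta_n-\theta_0)=\frac1{\sqrt n}\sum_{i=1}^nI^{-1}\tilde\ell(O_i)+o_p(1)\stackrel{D}{\longrightarrow}N(0,I^{-1}),
\qquad \hat I_n\stackrel{P}{\longrightarrow}I .
\]
If $\alpha_0\ne0$ and $\sigma_0^2$ is outside the countable set of Theorem 1, then $I^{-1}\tilde\ell$ is the efficient influence function.

\medskip
The next theorem has no exceptional set of variances. Let $P_\vartheta$ be the law of $O$, and let $\cB_\epsilon$ be the set of model points with $|\theta-\theta_0|+\|P_\vartheta-P_{\vartheta_0}\|_{TV}<\epsilon$.

\head{Theorem 4:} Let $\alpha_0\ne0$. Let $\mathsf L\ge0$ be a bounded, continuous, symmetric loss with convex sublevel sets, and put $\mathsf R=\int\mathsf L\,dN(0,I^{-1})$. For every estimator sequence $\check\theta_n$ and every $\epsilon>0$,
\[
\liminf_{n\to\infty}\ \sup_{\vartheta\in\cB_\epsilon}E_\vartheta\,\mathsf L\{\sqrt n(\check\theta_n-\theta)\}\ge\mathsf R .
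\]
The estimator \eqref{est} attains this bound:
\[
\lim_{\epsilon\downarrow0}\ \limsup_{n\to\infty}\ \sup_{\vartheta\in\cB_\epsilon}E_\vartheta\,\mathsf L\{\sqrt n(\hat\theta_n-\theta)\}=\mathsf R .
\]

Theorems 2, 3 and 4 are proved in Sections S.4, S.5 and S.6.

\section{Application}

To first order, the conditional score equations for $(\alpha,\gamma)$ are averages of functions $U(h)$. Here $h$ is $x'\beta+z'u+\alpha z'\Sigma z$ or a coordinate of $w$, centered by a function of $t$ so that $L_h=0$. Add the least squares equations for $(\beta,\sigma^2)$ based on $\hat\varepsilon$. All these estimating functions lie in $\cS$ by Lemma 1, and the influence function of the resulting estimator is an invertible matrix times their vector. The next result shows that such an estimator is inefficient as soon as subjects can return for a further visit. The space $\cH$ of square integrable $h$ is defined in Section S.1.

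\head{Corollary 1:} Let $\alpha_0\ne0$, and suppose that with positive probability a visit time lies in $(\rho,C)$. Consider a regular asymptotically linear estimator of $\theta$ whose influence function $\chi$ has components in $\cS$. Suppose that some linear combination of these components equals $U(h)$, where $h\in\cH$ and $h(V(t),u)=z(t)'u+a(V(t))$. Then $E\chi\chi'-I^{-1}$ is positive semidefinite and not zero.

\medskip
In the normal model, the mean trajectory is part of the Euclidean parameter. We have left it in $Q$, and this cannot be avoided.

\head{Corollary 2:} Let $\alpha_0\ne0$, and let $a\in\R^r$ be, with positive probability, not a multiple of $z(0)$. Then $a'Eb$ has no regular root-$n$ estimator. In particular, this holds for the mean slope when $z(t)=(1,t)'$.

\medskip
Both corollaries are proved in Section S.7.

\section{Discussion}

We have shown that asymptotic normality, efficiency and explicit variance estimation in the joint model remain possible without a model for the random effects. We related the efficient score to an explicit family of equations (Theorem 1), proved identification and nonsingular information (Theorem 2), and obtained an asymptotically normal estimator that is locally asymptotically minimax (Theorems 3 and 4).

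The bound is that of the model with unrestricted $Q$. If the random effects are known to be normal and independent of the design, the maximum likelihood estimator uses that knowledge and can be more precise. Our proofs use normal measurement errors, a random intercept and a bounded number of visits. At $\alpha_0=0$ the limit law in Theorem 3 holds, but we make no efficiency claim there. We do not know whether the countable set in Theorem 1 is always empty, and we have not studied the choice of $k_n$ and $\kappa_n$ in finite samples.

\section*{Supplementary Materials}
\setcounter{equation}{0}
\renewcommand{\theequation}{S.\arabic{equation}}

The letter $c$ denotes a positive finite constant that may change from line to line. A finite signed measure is determined by its Fourier transform at rational frequencies. We call this fact Fourier uniqueness. For complex vectors, a prime denotes the transpose without conjugation.

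\subsection*{S.1 The span of the estimating functions}

Put $h^\sharp(t)=e^{-\eta(t)}Bh(t)$, and let $\cH$ be the space of $h$ with
\[
\|h\|_\cH^2=E\big[\delta\{h(T)^2+h^\sharp(T)^2\}\big]<\infty .
\]
For $h=1$ and $T>\rho$, we have $E\{h^\sharp(T)^2\mid\cG\}=e^{\alpha^2z'\Sigma z}\le c$. Thus $\cH$ is the $L^2$ space of a finite measure in the variables $(V,u)$. By Fourier uniqueness, the span of $\mathcal D$ is dense in it. Since $U(h)=\delta\{h(T)-h^\sharp(T)\}+\int h^\sharp d\tilde N$, the martingale isometry gives
\begin{equation}\label{Ubound}
\|U(h)\|_2\le3\|h\|_\cH .
\end{equation}
Put $\bar h(t)=E\{h(T)\mid T=t,\delta=1,T>\rho\}$, and write $\pi$ for $L_h$ with $h=1$. By \eqref{comp}, $\pi$ is finite almost everywhere and $L_h=\pi\bar h$ almost everywhere. Viewing a function of $t$ as an element of $\cH$, we have
\begin{equation}\label{hbar}
\|\bar h\|_\cH^2\le c\,E\big[\delta1\{T>\rho\}\bar h(T)^2\big]\le c\|h\|_\cH^2 .
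\end{equation}
Let $\cR\subset\cS$ be the closed span of the residual kernels.

\head{Lemma 1:} (a) $\cR=\{f(O)\in L^2:E(f\mid W)=0\}=\{f(O)\in L^2:E(f\mid\cG)=0\}$.

\noindent(b) If $h\in\cH$ and $\bar h=0$, then $U(h)\in\cS$.

\head{Proof:} (a) The pair $(W,\hat\varepsilon)$ determines $O$, so \eqref{gauss} gives $E(f\mid\cG,W)=E(f\mid W)$. Hence each of the three spaces is contained in the next. Let $f$ belong to the third space and be orthogonal to $\cR$. Then
\[
E\big[\{f-E(f\mid W)\}e^{ia_1'W+ia_2'\hat\varepsilon}\big]=0
\]
for all rational $a$, so $f$ is a function of $W$. Now condition on $(\Xi,T,\delta)$. The law of $b$ is then equivalent to its law given $\Xi$ alone. The integral of $f$ against the law $N(Z(T)b,\sigma^2\Pi)$ of $\Pi R(T)$ is an entire function of $b$, and it vanishes on the support of $b$. By A3 it vanishes everywhere. Completeness of the normal location family gives $f=0$.

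(b) Put $\mathcal Kh=L_{h_\circ}h-L_hh_\circ$, and let $\mathcal E$ be the closed span in $\cH$ of $\{\mathcal Kh:h\in\mathcal D\}$. By \eqref{proj} and \eqref{Ubound}, $U(\mathcal E)\subset\cS$.

The span of $\mathcal D$ is stable under multiplication by trigonometric polynomials in $t$ with rational frequencies, and $\mathcal K$ commutes with these multiplications. Such polynomials are dense in $L^2$ of any finite measure. Hence $\mathcal E$ is stable under multiplication by bounded Borel functions of $t$.

Let $a_j=1\{\pi\le j,\ L_{h_\circ}\ge1/j\}/L_{h_\circ}$. By \eqref{hbar}, the map $h\mapsto a_j\mathcal Kh$ is bounded on $\cH$, so its whole range lies in $\mathcal E$. If $\bar h=0$, then $a_j\mathcal Kh=1\{\pi\le j,\ L_{h_\circ}\ge1/j\}h$. This tends to $h$ in $\cH$, because $L_{h_\circ}>0$ wherever $\pi>0$. \done

\subsection*{S.2 Two lemmas on entire functions}

The first lemma is a Phragm\'en--Lindel\"of principle. Its proof is the classical argument of averaging over a relatively dense set.

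\head{Lemma 2:} There are absolute constants $\epsilon_0,c_0>0$ with the following property. Let $0<\epsilon\le\epsilon_0$ and $\omega\in\CC$. Let $p(\xi)=p_0+|\xi|$ with $p_0\ge1/\epsilon$, and put
\[
\mathsf E=\{\xi\in\CC:\ |\re(\omega+\xi)|\ge\epsilon p(\xi),\ \cos\im(\omega+\xi)\le-1/2\}.
\]
Let $G$ be entire. Let $q$ be a real polynomial of degree at most two in $(\re\xi,\im\xi)$, with Laplacian at most $l$, where $l\ge0$. Put $u=\log|G|-q$. Suppose that $\sup u/p^2<\infty$ and that $u\le ap^2$ on $\mathsf E$, where $a\ge0$. Then $u\le c_0(a+l\epsilon^2)p^2$ on $\CC$.

\head{Proof:} The periodic set $\{\cos\im(\omega+\xi)>-1/2\}$ has density $2/3$. Choose an absolute $k\ge60$ such that this set covers at most $7/10$ of any disc of radius at least $k$. Choose $\epsilon_0$ with $(1+k\epsilon_0)^2\le7/6$.

Consider the disc with center $\xi$ and radius $k\epsilon p(\xi)\ge k$. On it, $p^2\le\frac76p(\xi)^2$. The points that violate the first condition in $\mathsf E$ lie in a strip of width $4\epsilon p(\xi)$, which covers a fraction less than $3/k\le1/20$ of the disc. So at most $3/4$ of the disc lies outside $\mathsf E$. Let $u_*=\sup\max(u,0)/p^2<\infty$. The sub-mean value inequality for $\log|G|$ gives
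\[
u_*\le\tfrac76\big(a+\tfrac34u_*\big)+lk^2\epsilon^2/8 .
\]
The claim follows because $\frac76\cdot\frac34<1$. \done

\head{Lemma 3:} Let $\alpha\ne0$, $M\ge1$ and $0<C\le\tau$. Let $z$ be as in A1, let $\nu$ be Borel with $1/M\le\nu\le M$, and put $\mu(t,\zeta)=\nu(t)e^{\alpha z(t)'\zeta}$ for $\zeta\in\CC^r$. Let $F(t,\zeta)$ be Borel in $t$ and entire in $\zeta$, with
\[
|F(t,\zeta)|\le\varphi(t)e^{M|\zeta|^2},\qquad\int_0^C\varphi\le A<\infty .
\]
Let $g$ be the absolutely continuous solution of
\begin{equation}\label{ode}
\partial_tg=\mu\,(g-F),\qquad g(0,\zeta)=0,
\end{equation}
and suppose that $|g(C,\zeta)|\le Ae^{M|\zeta|^2}$. Fix $t^*\in(0,C]$.

(a) Suppose that $F(t,\zeta+\xi v)=F(t,\zeta)+k\xi$ for all $t\le t^*$, $\zeta\in\CC^r$ and $\xi\in\CC$, where $v\in\R^r\setminus\{0\}$ and $k\in\R$. Then $k=0$, $g=0$ on $[0,t^*]$, and $F(t,\cdot)=0$ for almost all $t\le t^*$.

(b) Let $q(\zeta)=|D(\zeta-b)|^2$, where $b\in\R^r$ and $D$ is a real matrix with $\|D\|\le M$. Suppose that $|F(t,\zeta)|\le\varphi^\circ(t)e^{q(\zeta)}$ for $t\le t^*$. Then, for each $\epsilon>0$,
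\[
|g(t^*,\zeta)|\le c_\epsilon\Big(A+\int_0^{t^*}\varphi^\circ\Big)e^{q(\zeta)+\epsilon|\zeta|^2},
\]
where $c_\epsilon$ depends only on $\epsilon,M,\tau$ and $\alpha$.

\head{Proof:} After rescaling $\zeta$ and enlarging $M$, we may take $\alpha=1$. By linearity we may take $A\le1$, and in (b) also $\int_0^{t^*}\varphi^\circ\le1$. For all $s,t\in[0,C]$,
\begin{equation}\label{voc}
g(t,\zeta)=g(s,\zeta)e^{\int_s^t\mu}-\int_s^t\mu(u,\zeta)F(u,\zeta)e^{\int_u^t\mu}\,du .
\end{equation}
Taking $s=0$ shows that $g(t,\cdot)$ is entire.

\emph{Step 1: a rough bound.} We show that
\begin{equation}\label{rough}
|g(t,\zeta)|\le e^{c_1(1+|\zeta|^2)},\qquad c_1=c_1(M,\tau).
\end{equation}
Write $\zeta=(\zeta_1,\tilde\zeta)$. A bound of this form holds in two special cases.
\begin{itemize}
\item If $\tilde\zeta$ is real, then $\re\mu(u,\zeta)$ has the same sign for all $u$. Use \eqref{voc} with $s=0$ if it is nonpositive, and with $s=C$ otherwise. The factors $e^{\int\mu}$ then have modulus at most one.
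\item If $\re\zeta_1\le-M|\tilde\zeta|$, then $|\mu|\le M$. Use \eqref{voc} with $s=0$.
\end{itemize}
For general $\zeta$, consider on the half disc $\{|\xi|\le4,\ \im\xi\ge0\}$ the holomorphic map
\[
\zeta(\xi)=\Big(\zeta_1+4(1+5M)|\zeta|\Big\{\frac i{\xi+i}-\frac12\Big\},\ \ \re\tilde\zeta+\xi\im\tilde\zeta\Big).
\]
It satisfies $\zeta(i)=\zeta$ and $|\zeta(\xi)|\le c|\zeta|$. The diameter is mapped into the first case. On the arc we have $|\xi+i|\ge4$, so the first coordinate has real part at most $-5M|\zeta|$, while the remaining coordinates have norm at most $5|\zeta|$. The arc is therefore mapped into the second case. The maximum principle for $\xi\mapsto g(t,\zeta(\xi))$ gives \eqref{rough}.

\emph{Step 2: a bound where the equation is strongly damped.} Put $\omega=z(t)'\zeta$. Suppose that $\cos\im\omega\le-1/2$ and $|e^\omega|\ge32M^2c_1(1+|\zeta|)^3$. We claim that
\begin{equation}\label{stiff}
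|g(t,\zeta)|\le1+2M|e^\omega|\int_0^t|F(u,\zeta)|\,e^{-(t-u)|e^\omega|/(4M)}\,du .
\end{equation}
Let $s=\max[0,\,t-\{8M(1+|\zeta|)\}^{-1}]$. For $u\in[s,t]$ we have $|z(u)'\zeta-\omega|\le1/8$, and so $|e^{z(u)'\zeta}-e^\omega|\le|e^\omega|/4$. Thus $\re\mu\le-|e^\omega|/(4M)$ and $|\mu|\le2M|e^\omega|$ on $[s,t]$. The first term in \eqref{voc} is zero if $s=0$. Otherwise its modulus is at most one, by \eqref{rough} and the lower bound on $|e^\omega|$. This proves \eqref{stiff}.

\emph{Step 3: proof of (a).} Divide $[0,t^*]$ at the zeros of $z(t)'v$, and argue by induction over the pieces. Let $[s_0,s_1]$ be a piece with $g(s_0,\cdot)=0$. After changing the signs of $v$ and $k$ if necessary, $z(t)'v>0$ in its interior.

Fix $\zeta$. For almost every $t\in(s_0,s_1)$,
\[
\sup_{0<d\le t}\ d^{-1}\int_{t-d}^t|F(u,\zeta)|\,du<\infty .
\]
Fix such a $t$ and scale $(v,k)$ so that $z(t)'v=1$. Put $\omega=z(t)'\zeta$ and $G(\xi)=g(t,\zeta+\xi v)$.

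On the half plane $\re(\omega+\xi)\le0$, the function $\mu(u,\zeta+\xi v)$ is bounded uniformly in $u\in[s_0,t]$. So \eqref{voc} with $s=s_0$ gives $|G(\xi)|\le c(1+|\xi|)$ there. By dominated convergence, it also gives $G(\xi)/\xi\to0$ as $\xi\to-\infty$ along the real axis. Now take $\mathsf E$ as in Lemma 2, with $\epsilon=\epsilon_0$ and $p_0$ large. On the part of $\mathsf E$ with $\re(\omega+\xi)>0$, we have $|e^{\omega+\xi}|\ge e^{\epsilon_0p(\xi)}$, so \eqref{stiff} applies at $\zeta+\xi v$. By the choice of $t$, it again gives $|G(\xi)|\le c(1+|\xi|)$.

The entire function $\{G(\xi)-G(0)\}/\xi$ is thus bounded on $\mathsf E$. By \eqref{rough} and Lemma 2, with constant $q$ and $a=l=0$, it is bounded on $\CC$. It is therefore constant, and its limit at $-\infty$ is zero.

By continuity in $t$, it follows that $g(t,\zeta+\xi v)=g(t,\zeta)$ for all $t\in[s_0,s_1]$. Differentiate this in $t$ and use \eqref{ode}. For almost all $t$ and all rational $\xi$, we get
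\[
g-F=e^{\xi z(t)'v}(g-F-k\xi)\qquad\text{at }(t,\zeta).
\]
Letting $\xi\to-\infty$ gives $g=F$, and then $k=0$. Hence $\partial_tg=0$, so $g(\cdot,\zeta)=0$ on the piece and $F(\cdot,\zeta)=0$ almost everywhere on it. Using a countable dense set of $\zeta$ completes the induction.

\emph{Step 4: proof of (b).} Divide $[0,t^*]$ into $j$ equal pieces, with $j$ so large that $\epsilon_1=M\tau/j\le\epsilon_0$. Let $[s_0,s_1]$ be a piece. Suppose that
\[
|g(s_0,\cdot)|\le A_1e^{q_0},\qquad q_0(\zeta)=q(\zeta)+\kappa|\zeta|^2,\qquad A_1\ge1,\quad0\le\kappa\le1 .
\]
Fix $\zeta$. Put $\zeta_\xi=\zeta+(\xi,0,\dots,0)'$, $\omega=z(s_1)'\zeta$ and $G(\xi)=g(s_1,\zeta_\xi)$. Take $\mathsf E$ as in Lemma 2, with $\epsilon=\epsilon_1$ and $p_0=p_1+|\zeta|$. Here $p_1\geq1/\epsilon_1$ is a large number that depends only on $(j,A_1,M,\tau)$. Note that $|\zeta_\xi|\le p(\xi)$.

If $\re(\omega+\xi)\le-\epsilon_1p(\xi)$, the Lipschitz condition on $z$ gives $|\mu(u,\zeta_\xi)|\le M$ on $[s_0,s_1]$. Then \eqref{voc} gives
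\[
|G(\xi)|\le e^{M\tau}(A_1+M)e^{q_0(\zeta_\xi)}.
\]
On the rest of $\mathsf E$, inequality \eqref{stiff} applies when $p_1$ is large, and it gives
\[
|G(\xi)|\le1+2Me^{Mp(\xi)}e^{q(\zeta_\xi)}.
\]
So, for $p_1$ large, $\log|G(\xi)|-q_0(\zeta_\xi)\le\epsilon_1^2p(\xi)^2$ on $\mathsf E$. The Laplacian of $\xi\mapsto q_0(\zeta_\xi)$ is at most $4(M^2+1)$. By \eqref{rough}, Lemma 2 applies, and at $\xi=0$ it yields
\[
\log|g(s_1,\zeta)|\le q_0(\zeta)+c_2\epsilon_1^2(p_1^2+|\zeta|^2),\qquad c_2=2c_0(4M^2+5).
\]
Thus each piece increases $\kappa$ by $c_2\epsilon_1^2$, and replaces $A_1$ by a constant that depends only on $(j,A_1,M,\tau)$. Start from $\kappa=0$ and $A_1=1$. After $j$ pieces, $\kappa=c_2M^2\tau^2/j$, which is at most $\min(\epsilon,1)$ when $j$ is large. \done

\subsection*{S.3 Proof of Proposition 1}

Let $\phi_\Sigma$ be the $N(0,\Sigma)$ density, extended analytically. The \emph{transform} of a function $h$ is $J(\zeta)=\int h(u)\phi_\Sigma(u-\zeta)\,du$. If $h\in L^2(N(b,\Sigma))$, then $J$ is entire, and the Cauchy--Schwarz inequality gives
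\begin{equation}\label{cs}
|J(\zeta)|\le\|h\|_{L^2(N(b,\Sigma))}\exp\{|\Sigma^{-1/2}(\zeta-b)|^2/2\}.
\end{equation}
Let $E_\xi$ denote integration over $\xi\in\CC^r$ against the probability density proportional to $\exp(-|\Sigma^{-1/2}\xi|^2)$. The theorem of Bargmann (1961) says that the transform maps $L^2(N(b,\Sigma))$ onto the entire functions with $E_\xi|J(b+\xi)|^2<\infty$, and that
\begin{equation}\label{barg}
\|h\|^2_{L^2(N(b,\Sigma))}=E_\xi|J(b+\xi)|^2 .
\end{equation}

We also use the inversion formula familiar from corrected scores (Stefanski, 1989). Suppose that $J$ is entire, is real on $\R^r$, and satisfies $|J(b+\xi)|\le c\exp(\varsigma|\Sigma^{-1/2}\xi|^2/2)$ for some real $b$ and some $\varsigma<1$. A bound of this kind then holds around every real center. Put
\begin{equation}\label{inv}
h(u)=\int J(u+iy)\phi_\Sigma(y)\,dy .
\end{equation}
This function is real. By Fubini's theorem and the mean value property, its transform converges absolutely and equals $J$. By completeness of the normal family, $h$ agrees with Bargmann's preimage, so \eqref{barg} holds at every real $b$.

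\emph{Step 1: the boundary value problem.} Put $\sigma_+^2=\sigma^2+\Delta$. For $d\in\{0,1\}$, consider $f(d,V(t),\cdot)$ as a function of the measurements before $t$. Take these to be independent and normal, with means $x(t_j)'\beta+z(t_j)'b$ and variance $\sigma_+^2$. Let $F_d(t,b)$ and $\varphi_d(t,b)^2$ be the resulting first and second moments. By \eqref{cs}, whenever $\varphi_d(t,b)<\infty$, the function $F_d(t,\cdot)$ is entire, depends only on $Z(t)\zeta$, and satisfies
\begin{equation}\label{Fb}
|F_d(t,\zeta)|\le\varphi_d(t,b)\exp\{|Z(t)(\zeta-b)|^2/(2\sigma_+^2)\}.
\end{equation}

Fix $\Xi$ outside a null set. Put $\nu(t)=\lambda(t)e^{\gamma'w+\alpha x(t)'\beta}$, define $\mu$ as in Lemma 3, and put $S(t\mid\zeta)=\exp\{-\int_0^t\mu(u,\zeta)du\}$. By A3, a ball of nonrandom radius has conditional probability at least $1/2$ for $b$. This ball contains a point $b^\circ$ with
\[
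\int_0^C\varphi_1(t,b^\circ)^2\mu(t,b^\circ)S(t\mid b^\circ)\,dt+\varphi_0(C,b^\circ)^2S(C\mid b^\circ)\le2E(f^2\mid\Xi).
\]
On the ball, $\mu$ and $S$ are bounded below by a nonrandom positive constant. So \eqref{Fb} at $b^\circ$ gives
\[
|F_1(t,\zeta)|\le\varphi(t)e^{M|\zeta|^2},\qquad\int_0^C\varphi\le A,\qquad|F_0(C,\zeta)|\le Ae^{M|\zeta|^2},
\]
where $A=cE(f^2\mid\Xi)^{1/2}$. Both $c$ and the enlarged $M$ are nonrandom, and $EA^2<\infty$.

The entire function
\[
\int_0^CF_1(t,\zeta)\mu(t,\zeta)S(t\mid\zeta)\,dt+F_0(C,\zeta)S(C\mid\zeta)
\]
equals $E(f\mid\Xi,b)=0$ at almost every $\zeta=b$. By A3 it vanishes identically. Let $g$ solve \eqref{ode} with $F=F_1$. By \eqref{voc}, the vanishing means that $g(C,\cdot)=F_0(C,\cdot)$. Hence Lemma 3 applies.

Put $J=F_1-g$, so that $\partial_tg=-\mu J$. Then
\begin{equation}\label{rep}
E(f\mid\cG)=F_\delta(T,b)=\delta J(T,b)+g(T,b)=\int J(t,b)\,d\tilde N(t).
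\end{equation}
Since $V(t)$ determines $V(s)$ for $s\le t$, formula \eqref{voc} with $s=0$ shows that $J(t,\zeta)$ is a Borel function of $(V(t),\zeta)$. In particular, it does not involve $C$ or later visits. Here and below, integrals are set to zero on the null sets where they diverge.

Apply the martingale isometry to \eqref{rep}, conditionally on $(\Xi,b)$. Since $f$ is orthogonal to every $\int a\,d\tilde N$, we obtain
\begin{equation}\label{Jorth}
E\{\delta J(T,b)^2\}\le Ef^2,\qquad E\{\delta a(T)J(T,b)\}=0\quad\text{for all bounded }a .
\end{equation}

\emph{Step 2: times before $\rho$.} Suppose that $\rho>0$. Some $v\ne0$ is orthogonal to every $z(t_j)$ with $t_j<\rho$, and $F_1(t,\cdot)$ is constant in the direction $v$ for $t\le\rho\wedge C$. By Lemma 3(a), $g=0$ on $[0,\rho\wedge C]$ and $F_1=J=0$ almost everywhere there. If $C\le\rho$, then also $F_0(C,\cdot)=g(C,\cdot)=0$.

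\emph{Step 3: times after $\rho$.} For $s\le t$ we have $|Z(s)\xi|\le|Z(t)\xi|$. So \eqref{Fb} and Lemma 3(b) give, for real $b$ and $\zeta=b+\xi$,
\[
|J(t,\zeta)|\le c_\epsilon\,\Phi(t,b)\exp\Big\{\frac{|Z(t)\xi|^2}{2\sigma_+^2}+\epsilon|\zeta|^2\Big\},\qquad
\Phi(t,b)=A+\varphi_1(t,b)+\int_0^t\varphi_1(s,b)\,ds .
\]
For $\kappa>0$, put $J_\kappa(t,\zeta)=e^{-\kappa\zeta'\zeta}J(t,\zeta)$ and take $\epsilon=\kappa/2$. We have
\[
|e^{-\kappa\zeta'\zeta}|\,e^{\kappa|\zeta|^2/2}\le e^{-\kappa|b|^2/4+2\kappa|\xi|^2}.
\]
For $t>\rho$, A1 gives $|\xi|^2\le M|Z(t)\xi|^2$. Fix $\kappa_0>0$ such that $\varsigma=\sigma^2/\sigma_+^2+4\kappa_0M\sigma^2<1$. This is the only use of $\Delta>0$. For $0<\kappa\le\kappa_0$ and $t>\rho$, it follows that
\[
|J_\kappa(t,b+\xi)|\le c_\kappa\,\Phi(t,b)\,e^{-\kappa|b|^2/4}\exp\{\varsigma|\Sigma(t)^{-1/2}\xi|^2/2\}.
\]
Define $h_\kappa(V(t),\cdot)$ from $J_\kappa(t,\cdot)$ by \eqref{inv}, with $\Sigma=\Sigma(t)$. By \eqref{tilt}, for fixed $b$ the transform of $h_\kappa^\sharp$ is $e^{\alpha z(t)'(\zeta-b)}J_\kappa(t,\zeta)$. Applying \eqref{barg} to both functions gives
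\[
\|h_\kappa\|_\cH^2\le c_\kappa E\{\delta\,\Phi(T,b)^2e^{-\kappa|b|^2/2}\}.
\]
The right side is finite. Indeed, $EA^2<\infty$ and $E\{\delta\varphi_1(T,b)^2\}\le Ef^2$. Also $e^{-\kappa|b|^2/2}\le c_\kappa\mu(s,b)$, so
\[
E\Big\{e^{-\kappa|b|^2/2}\Big(\int_0^T\varphi_1(s,b)ds\Big)^2\Big\}\le c_\kappa E\int_0^T\varphi_1(s,b)^2\mu(s,b)\,ds=c_\kappa E\{\delta\varphi_1(T,b)^2\}.
\]
Thus $h_\kappa\in\cH$. By \eqref{tilt}, \eqref{rep} and Step 2,
\begin{equation}\label{Uk}
E\{U(h_\kappa)\mid\cG\}=e^{-\kappa|b|^2}F_\delta(T,b).
\end{equation}

\emph{Step 4: approximation.} For $0\le\kappa\le\kappa_0$, define $f_\kappa(O)$ as follows. On $\{T\le\rho\}$ it is zero. On $\{T>\rho\}$ it is the inverse transform \eqref{inv} of $e^{-\kappa\zeta'\zeta}F_\delta(T,\zeta)$, with $\Sigma=\Sigma(T)$, evaluated at $\hat b(T)$. By \eqref{Fb}, the squared modulus of this transform at $\zeta=b+\xi$ is at most
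\[
\varphi_\delta(T,b)^2\exp\{\varsigma|\Sigma(T)^{-1/2}\xi|^2\}.
\]
This bound does not depend on $\kappa$ and is integrable under $EE_\xi$. So \eqref{barg} and dominated convergence show that $f_\kappa\in L^2$ and that $f_\kappa\to f_0$ in $L^2$ as $\kappa\to0$.

By Step 2, $E(f_\kappa\mid\cG)=e^{-\kappa|b|^2}F_\delta(T,b)$. Put $\bar f=E(f\mid O)$, which has $E(\bar f\mid\cG)=F_\delta(T,b)$. By \eqref{Uk} and Lemma 1(a), both $\bar f-f_0$ and $f_\kappa-U(h_\kappa)$ belong to $\cR$.

Next,
\[
\bar h_\kappa(t)=E\{e^{-\kappa|b|^2}J(T,b)\mid T=t,\delta=1,T>\rho\}.
\]
By \eqref{Jorth} and Step 2, we may replace $e^{-\kappa|b|^2}$ here by $e^{-\kappa|b|^2}-1$. Then \eqref{Ubound}, \eqref{hbar} and dominated convergence give $\|U(\bar h_\kappa)\|_2\to0$. Finally,
\[
\bar f=\big[(\bar f-f_0)+\{f_\kappa-U(h_\kappa)\}+U(h_\kappa-\bar h_\kappa)\big]+\big[(f_0-f_\kappa)+U(\bar h_\kappa)\big].
\]
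The first bracket lies in $\cS$ by Lemma 1, and the second tends to zero. Since $\cS$ is closed, $\bar f\in\cS$. \done

\subsection*{S.4 Proof of Theorem 2}

We treat the equations $\Psi(\theta)=0$ and $\Gamma\dot\theta=0$ together.

\emph{The parameters $\beta$ and $\sigma^2$.} Use the kernels \eqref{k2} in which $a_1'W$ involves only $(\delta,V(T))$. By Fourier uniqueness, $\Psi(\theta)=0$ implies that, almost surely and for all $a_2$,
\[
\exp\{ia_2'\Pi^\perp X(T)(\beta_0-\beta)-\sigma_0^2a_2'\Pi^\perp a_2/2\}=\exp\{-\sigma^2a_2'\Pi^\perp a_2/2\}.
\]
In the same way, $\Gamma\dot\theta=0$ implies that $-ia_2'\Pi^\perp X(T)\dot\beta+\dot\theta_\sigma\,a_2'\Pi^\perp a_2/2=0$, where $\dot\theta_\sigma$ is the last coordinate of $\dot\theta$. By A4, $(\beta,\sigma^2)=(\beta_0,\sigma_0^2)$ in the first case, and $(\dot\beta,\dot\theta_\sigma)=0$ in the second.

\emph{The parameters $\alpha$ and $\gamma$.} When $\beta$ and $\sigma^2$ are correct, \eqref{tilt} holds for all $(\alpha,\gamma)$. Let $\eta$ refer to $\theta_0$. In the two cases put, respectively,
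\[
D(t)=e^{(\gamma-\gamma_0)'w+(\alpha-\alpha_0)m(t)}\qquad\text{and}\qquad D(t)=\dot\gamma'w+\dot\alpha m(t).
\]
Let $L^D_h(t)=E\{Y(t)e^{\eta(t)}D(t)h(t)\}$. For $h\in\mathcal D$ we have $E\{|h(t)|\mid\cG\}\le ce^{-|b|^2/c}$, which justifies these expectations and the differentiation. The kernels \eqref{k1} give
\[
\int(L_hL^D_{h_\circ}-L_{h_\circ}L^D_h)\lambda\,dt=0,\qquad h\in\operatorname{span}\mathcal D .
\]
Multiplying $h$ by sines and cosines of $t$ shows that the integrand vanishes for almost all $t$, simultaneously for all $h\in\mathcal D$. Fix such a $t$ in the set given by A4, and put $k=L^D_{h_\circ}(t)/L_{h_\circ}(t)$. Then
\[
E\big[Y(t)e^{\eta(t)}\{D(t)-k\}h(t)\big]=0,\qquad h\in\mathcal D .
\]
On $\{t>\rho\}$, define the signed measure $\mathfrak m(\cdot)=E[Y(t)e^{\eta(t)}\{D(t)-k\}1\{b\in\cdot\}\mid V(t)]$. By Fourier uniqueness, almost surely $\int\phi_{\Sigma(t)}(u-b)\,\mathfrak m(db)=0$ for all $u$. So the Laplace transform of $e^{-b'\Sigma(t)^{-1}b/2}\mathfrak m(db)$ vanishes, and $\mathfrak m=0$.

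Since $D(t)$ is a function of $(V(t),b)$, it follows that $D(t)=k$ almost surely on $\{\rho<t\le T\}$. As $P(T^*\ge t\mid\Xi,b)>0$, the same holds on $\{\rho<t\le C\}$. By A3, $m(t)$ is nondegenerate given $\Xi$, so its coefficient in $D(t)$ is zero. By A4, the coefficient of $w$ is zero as well. Thus $\theta=\theta_0$ in the first case and $\dot\theta=0$ in the second.

If $v'Iv=0$, then $\Gamma v=-E\psi\tilde\ell'v=0$, and so $v=0$. Hence $I$ is positive definite.

\emph{The rate.} For later use, we work under an arbitrary sequence $\vartheta_n\in\cB_\epsilon$, with $\epsilon$ small and fixed. Pad $\Psi_n$ with zeros and regard it as a square summable sequence. There is a $c_3>0$ such that
\[
|\Psi(\theta)-\Psi(\bar\theta)|\ge4c_3|\theta-\bar\theta|\qquad\text{for all }\theta\in\Theta\text{ and all }\bar\theta\text{ near }\theta_0 .
\]
For $\theta$ near $\theta_0$, this follows from the injectivity of $\Gamma$ and \eqref{bdd}. For other $\theta$, it follows from compactness and the uniqueness of the zero.

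By \eqref{bdd}, at each $\theta$ the U-statistics $\Psi_n$ and $\partial_\theta\Psi_n$ have mean squared deviation at most $c/n$ from their means. The second derivatives are bounded, so a finite net argument shows that the deviation of $\partial_\theta\Psi_n$ is $o_p(1)$ uniformly on $\Theta$. The mean of $\partial_\theta\Psi_n$ is uniformly within $c(\epsilon+2^{-k_n})$ of $\partial_\theta\Psi$. Since $\Theta$ is convex, for small $\epsilon$ and with probability tending to one,
\[
|\Psi_n(\theta)-\Psi_n(\theta_n)|\ge2c_3|\theta-\theta_n|\qquad\text{for all }\theta\in\Theta .
\]
As $|\Psi_n(\tilde\theta_n)|\le|\Psi_n(\theta_n)|$, we conclude that $|\tilde\theta_n-\theta_n|\le|\Psi_n(\theta_n)|/c_3=O_p(n^{-1/2})$. \done

\subsection*{S.5 Proof of Theorem 3}

We continue to work under $\vartheta_n\in\cB_\epsilon$, and evaluate population quantities at $\vartheta_n$. Let $\psi_n$ and $\Gamma_n$ be the first $k_n$ rows of $\psi$ and $\Gamma$. Put
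\[
\Omega_n=E\psi_n\psi_n',\qquad A_n=(\Omega_n+\kappa_n\mathrm{Id})^{-1}\Gamma_n,\qquad I_n=A_n'\Gamma_n,\qquad \ell_n=-A_n'\psi_n .
\]
Then $\|A_n\|+|\ell_n|\le c/\kappa_n$, $E\ell_n=0$ and $E\ell_n\ell_n'\le I_n$. By Theorem 1, $\Gamma_n=-E\psi_n\tilde\ell'$. Hence, for every $v$,
\begin{equation}\label{ridge}
v'(I-I_n)v=\min_{a\in\R^{k_n}}\big\{\|v'\tilde\ell-a'\psi_n\|_2^2+\kappa_n|a|^2\big\},
\end{equation}
and the minimum is attained at $a=-A_nv$. At any fixed parameter, the definition of $\cS$ and \eqref{ridge} show that
\begin{equation}\label{conv}
I_n\uparrow I,\qquad \ell_n\to\tilde\ell\ \text{ in }L^2 .
\end{equation}
For fixed $j$, the matrices $\Gamma_j$ and $\Omega_j$ are integrals of bounded functions, Lipschitz in $\theta$, against products of $P_\vartheta$. Choose $j$ so large that $I_j(\vartheta_0)$ is positive definite. For $n\ge j$ we then have
\begin{equation}\label{lsc}
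I_n(\vartheta_n)\ge I_j(\vartheta_n)\ge(1-c_j\epsilon)I_j(\vartheta_0).
\end{equation}
In particular, $I_n^{-1}$ is bounded if $\epsilon$ is small.

By \eqref{bdd} and the rate of $\tilde\theta_n$, we have $\|\hat\Gamma-\Gamma_n\|=O_p(n^{-1/2})$. When $\hat\psi_i$ is evaluated at $\theta_n$, it is, given $O_i$, an average of bounded independent vectors with mean $\psi_n(O_i)$. Thus $n^{-1}\sum_i|\hat\psi_i-\psi_n(O_i)|^2=O_p(n^{-1})$, and so $\|\hat\Omega-\Omega_n\|=O_p(n^{-1/2})$. These bounds use only second moments in Euclidean or Frobenius norm, so they do not depend on $k_n$. Consequently
\[
\hat A-A_n=(\hat\Omega+\kappa_n\mathrm{Id})^{-1}\{\hat\Gamma-\Gamma_n+(\Omega_n-\hat\Omega)A_n\}=O_p(n^{-1/2}\kappa_n^{-2})=o_p(1),
\]
and $\hat I_n-I_n=o_p(1)$.

Taylor's formula and the Hoeffding decomposition give
\[
\Psi_n(\tilde\theta_n)=\frac1n\sum_{i=1}^n\psi_n(O_i)+\hat\Gamma(\tilde\theta_n-\theta_n)+O_p(n^{-1}).
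\]
Substitute this in \eqref{est}. Since $n^{-1/2}|\sum_i\psi_n(O_i)|=O_p(1)$ and $n^{-1/2}\|\hat A\|=o_p(1)$, we obtain
\begin{equation}\label{lin}
\sqrt n(\hat\theta_n-\theta_n)=\frac1{\sqrt n}\sum_{i=1}^nI_n^{-1}\ell_n(O_i)+o_p(1).
\end{equation}
Now take $\vartheta_n=\vartheta_0$. Then \eqref{conv} and \eqref{lin} give the stated expansion, and $\hat I_n\to I$ in probability. By Theorem 1, the covariance of $I^{-1}\tilde\ell$ with the score of a path is $\dot\theta$. Le Cam's third lemma therefore gives regularity. The last assertion follows from part 3 of Theorem 1. \done

\subsection*{S.6 Proof of Theorem 4}

\emph{Lower bound.} We use the local asymptotic minimax theorem in the following form (van der Vaart, 1998, Theorem 25.21 and Lemma 25.25). Suppose that the scores at a point form a linear space, and that the efficient information $I^*$ is nonsingular. Then, for every estimator sequence, the supremum over finite sets of paths of the lower limit of the maximal risk at $s=n^{-1/2}$ is at least $\int\mathsf L\,dN(0,I^{*-1})$.

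Let $\vartheta^+$ be $\vartheta_0$ with $\sigma_0^2$ replaced by $\sigma_0^2+\Delta$. For small $\Delta>0$ it lies in $\cB_{\epsilon/2}$. Its efficient information is nonsingular, by Theorems 1 and 2 applied at $\vartheta^+$. For any finite set of paths through $\vartheta^+$, the points $s=n^{-1/2}$ eventually lie in $\cB_\epsilon$. The lower limit in Theorem 4 is thus at least $\int\mathsf L\,dN(0,I^*(\sigma_0^2+\Delta)^{-1})$. By Theorem 1, $I^*(\sigma_0^2+\Delta)^{-1}\ge I^{-1}$. By Anderson's lemma (van der Vaart, 1998, Lemma 8.5), the integral of $\mathsf L$ against a centered normal law increases with the covariance. So this integral is at least $\mathsf R$.

\emph{Upper bound.} Fix $j$ as in \eqref{lsc}, and then take $\epsilon$ small. Choose $\vartheta_n\in\cB_\epsilon$ at which the risk is within $1/n$ of its supremum. The vectors $I_n^{-1}\ell_n(O_i)$ in \eqref{lin} are centered and bounded by $c/\kappa_n=o(\sqrt n)$. Their covariance is at most
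\[
I_n^{-1}\le(1-c_j\epsilon)^{-1}I_j(\vartheta_0)^{-1}.
\]
By the Lindeberg theorem, every subsequence has a further subsequence along which \eqref{lin} converges to a centered normal law whose covariance obeys the same bound. Anderson's lemma shows that the upper limit of the risk is at most
\[
\int\mathsf L\,dN\big(0,(1-c_j\epsilon)^{-1}I_j(\vartheta_0)^{-1}\big).
\]
Let $\epsilon\downarrow0$ and then $j\to\infty$. By \eqref{conv}, this tends to $\mathsf R$. \done

\subsection*{S.7 Proofs of the corollaries}

\head{Proof of Corollary 1:} Regularity gives $E\chi\ell'=\mathrm{Id}$. The components of $\chi$ lie in $\cS$, so $E\chi\tilde\ell'=\mathrm{Id}$. Hence $E\chi\chi'-I^{-1}=\operatorname{cov}(\chi-I^{-1}\tilde\ell)$. If this matrix is zero, then $U(h)=v'\tilde\ell$ for some $v$. We show that this is impossible.

By Lemma 1(a), $\tilde\ell-E(\tilde\ell\mid W)$ is the projection of $\ell$ onto $\cR$. By \eqref{gauss} and \eqref{score}, its only nonzero blocks are $X(T)'\hat\varepsilon/\sigma^2$ and $(|\hat\varepsilon|^2-\sigma^2\operatorname{tr}\Pi^\perp)/(2\sigma^4)$. Thus $v'\tilde\ell$ is a polynomial of degree at most two in $\hat\varepsilon$ when $W$ is fixed.

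Take $\delta=0$, and fix $V(T)$ outside a null set, with a visit in $(\rho,T)$. The observed entries of $R(T)$ have a positive conditional density, and $U(h)$ is a smooth function of them. Its fourth derivative in any direction $d$ in the range of $\Pi^\perp$ must therefore vanish identically.

Let $t_j$ be the first visit after $\rho$. Put $d_j=1$, and set all other entries of $d$ for visits after $\rho$ equal to zero. Choose the entries for visits up to $\rho$ so that $Z(T)'d=0$. Put
\[
D(t)=z(t)'\{Z(t)'Z(t)\}^{-1}Z(t)'d .
\]
On $(\rho,t_j]$, the matrix $Z(t)$ is constant and $Z(t)'d=-z(t_j)\ne0$. By A1, $D$ has finitely many zeros there.

Let the observed entries of $R(T)$ be $\xi+sd_i$, with $\xi$ and $s$ real. Since the model has a random intercept, $z(t)'\hat b(t)=\xi+sD(t)$. Therefore
\[
U(h)=-\int_\rho^T\nu_1(t)\,e^{\alpha\{\xi+sD(t)\}}\{\xi+sD(t)+a_1(t)\}\,dt,
\]
where $\nu_1$ is positive and bounded and $a_1$ is integrable. The fourth derivative in $s$ at $s=0$ is $e^{\alpha\xi}$ times an affine function of $\xi$. The slope of this affine function is $-\alpha^4\int_\rho^T\nu_1D^4\,dt\ne0$, which is a contradiction. \done

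\head{Proof of Corollary 2:} Along a path, the derivative of $a'Eb$ is $E(q\,a'b)$. If a regular estimator exists, this derivative must be the inner product of the observed data score with a fixed centered function $f(O)\in L^2$ (van der Vaart, 1991; 1998, Theorem 25.32). Then $E(f\mid\Xi,b)=a'(b-Eb)$.

Repeat the construction in Step 1 of Section S.3, with $\Delta=0$ and with $F_d(t,\zeta)$ replaced by $F_d(t,\zeta)-a'(\zeta-Eb)$. It shows that Lemma 3 applies to these functions for almost every $\Xi$. Choose such a $\Xi$ for which $a$ is not a multiple of $z(0)$, and choose $v$ with $z(0)'v=0$ and $a'v\ne0$. Take $t^*>0$ smaller than $C$ and smaller than every positive visit time. Then $Z(t)v=0$ for $t\le t^*$, so the hypothesis of Lemma 3(a) holds with $k=-a'v$. The lemma gives $k=0$, which is a contradiction. \done

\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

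Bargmann, V. (1961). On a Hilbert space of analytic functions and an associated integral transform, Part I. \emph{Comm. Pure Appl. Math.} 14, 187--214.

Carrasco, M. and Florens, J.-P. (2000). Generalization of GMM to a continuum of moment conditions. \emph{Econometric Theory} 16, 797--834.

Chamberlain, G. (1987). Asymptotic efficiency in estimation with conditional moment restrictions. \emph{J. Econometrics} 34, 305--334.

Dupuy, J.-F., Grama, I. and Mesbah, M. (2006). Asymptotic theory for the Cox model with missing time-dependent covariate. \emph{Ann. Statist.} 34, 903--924.

Faucett, C. L. and Thomas, D. C. (1996). Simultaneously modelling censored survival data and repeatedly measured covariates: a Gibbs sampling approach. \emph{Statist. Med.} 15, 1663--1685.

Hsieh, F., Tseng, Y.-K. and Wang, J.-L. (2006). Joint modeling of survival and longitudinal data: likelihood approach revisited. \emph{Biometrics} 62, 1037--1043.

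Mohammad, K. A., Hirose, Y., Surya, B. and Yao, Y. (2021). Efficient estimation for the joint model of survival and longitudinal data. arXiv:2106.04142.

Nakamura, T. (1992). Proportional hazards model with covariates subject to measurement error. \emph{Biometrics} 48, 829--838.

Newey, W. K. (2004). Efficient semiparametric estimation via moment restrictions. \emph{Econometrica} 72, 1877--1897.

Rizopoulos, D., Verbeke, G. and Molenberghs, G. (2008). Shared parameter models under random effects misspecification. \emph{Biometrika} 95, 63--74.

Song, X. (2017). An improved corrected score estimator for the proportional hazards model with time-dependent covariates measured with error at informative observation times. \emph{Statist. Sinica} 27, 1037--1057.

Song, X., Davidian, M. and Tsiatis, A. A. (2002). A semiparametric likelihood approach to joint modeling of longitudinal and time-to-event data. \emph{Biometrics} 58, 742--753.

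Stefanski, L. A. (1989). Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models. \emph{Comm. Statist. Theory Methods} 18, 4335--4358.

Su, Y.-R. and Wang, J.-L. (2012). Modeling left-truncated and right-censored survival data with longitudinal covariates. \emph{Ann. Statist.} 40, 1465--1488.

Tsiatis, A. A. and Davidian, M. (2001). A semiparametric estimator for the proportional hazards model with longitudinal covariates measured with error. \emph{Biometrika} 88, 447--458.

Tsiatis, A. A. and Ma, Y. (2004). Locally efficient semiparametric estimators for functional measurement error models. \emph{Biometrika} 91, 835--848.

van der Vaart, A. W. (1991). On differentiable functionals. \emph{Ann. Statist.} 19, 178--204.

van der Vaart, A. W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.

Wang, C. Y. (2006). Corrected score estimator for joint modeling of longitudinal and failure time data. \emph{Statist. Sinica} 16, 235--253.

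Wulfsohn, M. S. and Tsiatis, A. A. (1997). A joint model for survival and longitudinal data measured with error. \emph{Biometrics} 53, 330--339.

Xu, Y., Li, Y. and Song, X. (2016). Locally efficient semiparametric estimators for proportional hazards models with measurement error. \emph{Scand. J. Statist.} 43, 558--572.

Zeng, D. and Cai, J. (2005). Asymptotic results for maximum likelihood estimators in joint analysis of repeated measurements and survival time. \emph{Ann. Statist.} 33, 2132--2163.

\endgroup
\end{document}
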